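\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{\bf A short proof of the minimum variance formula for optimal-$k$ difference sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A difference-based estimator of the residual variance is determined by its difference sequence. Among sequences of a given order that annihilate polynomials of degree $k$, the optimal-$k$ sequence of Dai, Tong and Tong gives the smallest asymptotic variance. Their main theorem expresses the minimum through one entry of an inverse Hankel matrix. In this paper, we give a short and elementary proof of that theorem. The lower bound follows by completing a square, with no determinant, induction or Lagrange multiplier. Attainment of the bound, which the original argument leaves unchecked, follows from the monotonicity of one explicit function. The proof also justifies the root-finding procedure for generating the sequence and corrects its count of the roots.
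\end{abstract}

\section{Introduction}

Many inferential procedures in nonparametric regression require an estimate of the noise level. Suppose that
\[
Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,
\]
with $g$ an unknown smooth function on $[0,1]$ and the $\varepsilon_i$ independent copies of an error $\varepsilon$ of mean zero and variance $\sigma^2$. One may estimate $\sigma^2$ from the residuals of a fitted curve, or remove the trend by differencing. The second approach leads to
\begin{equation}\label{est}
\hat\sigma^2=\frac1{n-r}\sum_{i=1}^{n-r}\Big(\sum_{j=0}^r d_jY_{i+j}\Big)^2,
\end{equation}
where $\sum_j d_j=0$ and $\sum_j d_j^2=1$. The case $r=1$ is the estimator of \citet{Rice}. For higher orders, \citet{HKT} chose $d=(d_0,\dots,d_r)$ to make the asymptotic variance smallest, while \citet{GSJ} used second differences to reduce the bias. The two choices were compared by \citet{DMW}.

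\citet{DTT} connected these choices through the \emph{optimal-$k$ difference sequence}, which minimizes the asymptotic variance while annihilating polynomials of degree at most $k$. Their main result, Theorem 1 of their paper, gives the minimum value. Their generating procedure and their variance formula both rest on it. \citet{JL} evaluated the determinant of the Hankel matrix in that theorem, but did not treat the minimization.

In this paper, we prove the theorem by a more direct route. We write the objective function as the claimed minimum plus a sum of squares. We then show that all the squares can vanish together, which comes down to the positivity of one cosine polynomial. Only calculus, linear algebra and the fundamental theorem of algebra are used.

Section 2 reviews the existing argument and credits the ideas that we borrow. Section 3 states the main theorem and the generating procedure, and Section 4 applies them to the estimator. An example is given in Section 5 and closing remarks in Section 6. The proofs are in the Appendix.

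\section{The optimization problem and earlier work}

For $d\in\mathbb R^{r+1}$, put
\[
C_m=\frac1{m!}\sum_{j=0}^r j^md_j\quad(m\ge0),\qquad
D_c=\sum_{j=0}^{r-c}d_jd_{j+c}\quad(1\le c\le r),
\]
with $0^0=1$. Fix integers $0\le k\le r-1$. An optimal-$k$ difference sequence is a solution of the problem
\begin{equation}\label{prob}
\text{minimize }\ \delta(r)=\sum_{c=1}^rD_c^2\quad\text{subject to}\quad
C_0=\dots=C_k=0,\quad\sum_{j=0}^rd_j^2=1.
\end{equation}
We call $d$ \emph{feasible} if it meets these constraints, and write $\delta_k(r)$ for the minimum.

\subsection{The Lagrange multiplier argument}

\citet{DTT} use a binomial expansion and an induction to turn the constraints into linear conditions on $D_1,\dots,D_r$. They then minimize over the $D_c$ by Lagrange multipliers. A Vandermonde determinant shows that the resulting linear system is nonsingular.

This gives a lower bound for $\delta_k(r)$. For equality, the minimizing $D_c$ must come from a real sequence $d$. The linear conditions alone do not ensure this, because every feasible $d$ also satisfies
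\begin{equation}\label{spec}
1+2\sum_{c=1}^rD_c\cos c\theta=\Big|\sum_{j=0}^rd_je^{\im j\theta}\Big|^2\ge0 .
\end{equation}
For instance, when $(r,k)=(2,0)$ the only linear condition is $D_1+D_2=-1/2$, and its solution $(1/2,-1)$ violates \eqref{spec} at $\theta=\pi$. The proof of their Theorem 2 takes for granted that the minimizing $D_c$ come from a real sequence. This is easy to verify for $k=0$ and $k=r-1$, but it needs an argument for the intermediate values.

\subsection{Stability of least squares smoothing}

The missing inequality can be obtained from the theory of graduation. Let $\phi$ be the frequency response of the moving average that fits a polynomial of degree $2k$ to $2r+1$ consecutive points by least squares and evaluates it at the midpoint. \citet{Greville} proved that $|\phi(\theta)|<1$ for $0<\theta\le\pi$, and \citet{Trench} extended this stability theorem to a wider class of formulas. The positivity assertion in our Lemma \ref{pos} is equivalent to the half $\phi<1$ of Greville's theorem; see Section 3.1. A complete proof can therefore be assembled from the argument of Section 2.1, Greville's theorem and the Fej\'er--Riesz factorization \citep{Fejer}.

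Our proof invokes none of these results, but it has classical ingredients. The differential equation in Lemma \ref{pos} is the Fourier form of the difference equation for the discrete Chebyshev polynomials. The monotone function adapts an identity for third-order equations associated with \citet{Mammana}; see also \citet{Lazer}. The pairing of roots is the usual Fej\'er--Riesz argument, which also underlies the procedure of \citet{DTT}. Our contribution is the short route through these ideas, and we claim no priority for the inequality or the differential equation. The papers of Greville and Trench are described from memory, and we have not compared their proofs with ours line by line.

\section{Minimum value and optimal sequence}

\subsection{Definition of the auxiliary polynomials}

Let $V_k$ be the $(k+1)\times(k+1)$ matrix with entries $V_k(s+1,t+1)=\sum_{c=1}^rc^{2s+2t}$ for $0\le s,t\le k$. For a real vector $b=(b_0,\dots,b_k)^T\ne0$,
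\begin{equation}\label{gram}
b^TV_kb=\sum_{c=1}^r\Big(\sum_{s=0}^kb_sc^{2s}\Big)^2>0,
\end{equation}
since a nonzero polynomial of degree less than $r$ cannot vanish at all of $1^2,\dots,r^2$. We may thus define
\[
p(x)=\sum_{s=0}^kV_k^{-1}(s+1,1)\,x^{2s},\qquad
f(\theta)=1-\sum_{c=1}^rp(c)\cos c\theta .
\]
Then $p(0)=V_k^{-1}(1,1)$, and the first column of the identity $V_kV_k^{-1}=I$ reads
\begin{equation}\label{mom}
\sum_{c=1}^rp(c)=1,\qquad \sum_{c=1}^rc^{2s}p(c)=0\quad(1\le s\le k).
\end{equation}

To see the link with Section 2.2, note that by \eqref{mom} the numbers $p(c)/\{2+p(0)\}$, $-r\le c\le r$, are the least squares weights. Hence $1-\phi=2f/\{2+p(0)\}$. This relation is not used below.

\subsection{Main theorem and generating procedure}

The following is Theorem 1 of \citet{DTT}, together with the identity from which we derive it.

\begin{theorem}\label{main}
Let $0\le k\le r-1$. (a) The matrix $V_k$ is invertible. (b) Every feasible $d$ satisfies
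\begin{equation}\label{square}
\delta(r)=\frac14V_k^{-1}(1,1)+\sum_{c=1}^r\Big\{D_c+\frac{p(c)}2\Big\}^2,
\end{equation}
and the last sum is zero for some feasible $d$ with $d_0>0$ and $d_r\neq0$. In particular,
\[
\delta_k(r)=\frac14V_k^{-1}(1,1).
\]
\end{theorem}

The proof, given in the Appendix, constructs a minimizer as follows.

\begin{theorem}\label{gen}
The polynomial $R(t)=t^r\{1-\frac12\sum_{c=1}^rp(c)(t^c+t^{-c})\}$ has degree $2r$. Its only root on the unit circle is $1$, of multiplicity $2k+2$. Counted with multiplicity, it has $r-k-1$ roots $z_1,\dots,z_{r-k-1}$ outside the circle. If
\begin{equation}\label{A}
A(t)=(t-1)^{k+1}\prod_{l=1}^{r-k-1}(t-z_l)=\sum_{j=0}^ra_jt^j,
\end{equation}
then $d=\pm(a_0,\dots,a_r)/(\sum_ja_j^2)^{1/2}$ is real and solves \eqref{prob}.
\end{theorem}

Theorem 2 of \citet{DTT} prescribes one unit root and $r-1$ roots outside the circle. That count is right for $k=0$. In general, the unit root must be taken $k+1$ times.

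\section{The resulting estimator}

Write $\hat\sigma_k^2(r)$ for the estimator \eqref{est} built from a solution of \eqref{prob}. For completeness, the Appendix also deduces Theorem 3 of \citet{DTT} by the standard moment calculation.

\begin{theorem}\label{asy}
Fix $0\le k\le r-1$. If $g\in C^r[0,1]$ and $E(\varepsilon^4)<\infty$, then as $n\to\infty$,
\begin{align*}
{\rm bias}\{\hat\sigma_k^2(r)\}&=\frac{C_{k+1}^2}{n^{2k+2}}\int_0^1\{g^{(k+1)}(x)\}^2dx+o(n^{-2k-2}),\\
{\rm var}\{\hat\sigma_k^2(r)\}&=\frac1n\big\{{\rm var}(\varepsilon^2)+\sigma^4V_k^{-1}(1,1)\big\}+o(n^{-1}).
\end{align*}
\end{theorem}

\section{A numerical example}

Take $(r,k)=(3,1)$, the case that \citet{DTT} recommend in practice. Here
\[
V_1=\begin{pmatrix}3&14\\14&98\end{pmatrix},\qquad p(x)=1-\frac{x^2}7,\qquad
R(t)=\frac{(t-1)^4(t+2)(2t+1)}{14}.
\]
Thus $A(t)=(t-1)^2(t+2)$ and $d=(2,-3,0,1)/\sqrt{14}$, which is their tabulated sequence in reverse order. Direct calculation gives $(D_1,D_2,D_3)=(-6,-3,2)/14$. Hence $D_c=-p(c)/2$ for each $c$, and $\delta(3)=1/4=p(0)/4$.

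\section{Conclusion}

The minimum variance formula rests on two identities. Identity \eqref{square} gives the lower bound and the exact excess of any other feasible sequence, and it replaces both the equivalence lemma and the Lagrange system of the original proof. Identity \eqref{energy} below shows that the bound is attained, and it replaces an appeal to the stability theory of smoothing formulas. The second identity relies on the lags being the consecutive integers $1,\dots,r$, so an extension to unequally spaced or multivariate designs would need a further idea.

\section*{Appendix}

We begin with a lemma on $f$. It is needed only for attainment of the bound.

\begin{lemma}\label{pos}
We have $f>0$ on $(0,\pi]$. Moreover, $p(r)\ne0$, and the zero of $f$ at the origin has order exactly $2k+2$.
\end{lemma}

\noindent\emph{Proof of Lemma \ref{pos}.}
By \eqref{mom} and the cosine series, $f=O(\theta^{2k+2})$ as $\theta\to0$. Since $f$ has mean $1$ on $[0,\pi]$, it is not constant. Put
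\[
w=1-\cos\theta,\quad \rho=r(r+1),\quad \lambda=(k+1)(2k+1),\quad
Lu=(wu')'+(\rho w-\lambda)u .
\]

We first show that $Lf'=0$. Let $S$ be the span of $\sin\theta,\dots,\sin r\theta$, with inner product $\langle u,v\rangle=\pi^{-1}\int_{-\pi}^{\pi}uv\,d\theta$, and let $U=\{u\in S:u=O(\theta^{2k+3})\}$. If $u=\sum_cu_c\sin c\theta$ lies in $U$, then $\sum_cc^{2s+1}u_c=0$ for $0\le s\le k$, and so
\begin{equation}\label{orth}
\langle f',u\rangle=\sum_{c=1}^rc\,p(c)u_c=0 .
\end{equation}
The product formulas for sine and cosine give
\begin{equation}\label{top}
L\sin c\theta=\frac{c(c+1)-\rho}2\sin(c+1)\theta+(\rho-c^2-\lambda)\sin c\theta+\frac{c(c-1)-\rho}2\sin(c-1)\theta .
\end{equation}
The first coefficient vanishes at $c=r$, so $L$ maps $S$ into $S$. Also, $w=\theta^2/2+O(\theta^4)$ gives, for $u\in S$,
\begin{equation}\label{bottom}
u=a\theta^m+O(\theta^{m+2})\quad\Longrightarrow\quad
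Lu=a\Big\{\frac{m(m+1)}2-\lambda\Big\}\theta^m+O(\theta^{m+2}).
\end{equation}
Hence $L$ maps $U$ into $U$. The factor in braces vanishes at $m=2k+1$, so $Lf'\in U$ as well. Integration by parts and \eqref{orth} now give $\langle Lf',Lf'\rangle=\langle f',L(Lf')\rangle=0$, as claimed.

Since $Lf'=0$ and $f'\not\equiv0$, formula \eqref{top} forces the highest frequency in $f'$ to be $r$, and \eqref{bottom} forces its lowest power of $\theta$ to be $2k+1$. This proves the second sentence of the lemma.

For positivity, work on $(0,\pi]$ and put $\kappa=w'/w=\cot(\theta/2)$ and $q=\rho-(\lambda-1)/w$. Then $\kappa\ge0$, and $q'\ge0$ because $\lambda\ge1$ and $w$ is increasing. Since $\kappa'=-1/w$, dividing $Lf'=0$ by $w$ gives $(f''+\kappa f')'=-qf'$. Therefore
\begin{equation}\label{energy}
H=f\,(f''+\kappa f')-\tfrac12(f')^2+\tfrac12qf^2
\quad\text{satisfies}\quad
H'=\kappa(f')^2+\tfrac12q'f^2 .
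\end{equation}
Thus $H'\ge0$, with equality at only finitely many points. As $\theta\downarrow0$, we have $f=O(\theta^2)$, $f'=O(\theta)$, $\kappa=O(\theta^{-1})$ and $q=O(\theta^{-2})$, so $H\to0$. It follows that $H>0$ on $(0,\pi]$. At a zero of $f$ we would have $H=-(f')^2/2\le0$. Hence $f$ has no zero on $(0,\pi]$, and it is positive there because its mean is $1$. \hfill$\square$

\begin{center}\emph{Proof of Theorems \ref{main} and \ref{gen}}\end{center}

Part (a) of Theorem \ref{main} is \eqref{gram}. For part (b), let $d$ be feasible. Each monomial $i^aj^b$ of $p(i-j)$ has $\min(a,b)\le k$, so $\sum_{i,j}d_id_ji^aj^b=a!\,b!\,C_aC_b=0$. As $p$ is even,
\[
0=\sum_{i,j=0}^rd_id_j\,p(i-j)=p(0)+2\sum_{c=1}^rp(c)D_c .
\]
Expanding one factor $p(c)$ and using \eqref{mom} gives $\sum_{c=1}^rp(c)^2=p(0)$. Hence
\[
\sum_{c=1}^r\Big\{D_c+\frac{p(c)}2\Big\}^2=\delta(r)-\frac{p(0)}2+\frac{p(0)}4,
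\]
which is \eqref{square}.

It remains to make this sum zero. We have $R(e^{\im\theta})=e^{\im r\theta}f(\theta)$, and $f$ is even. By Lemma \ref{pos}, $R$ has degree $2r$, $R(0)\ne0$, and the only root on the unit circle is $1$, of multiplicity $2k+2$. Since $R(t)=t^{2r}R(1/t)$, the other roots form $r-k-1$ pairs $z_l,1/z_l$ with $|z_l|>1$. Since $R$ is real, conjugation permutes the $z_l$. So the polynomial $A$ in \eqref{A} is real, and $a_0a_r\ne0$.

The polynomials $R(t)$ and $t^rA(t)A(1/t)$ have the same roots with the same multiplicities. Therefore $f(\theta)=K|A(e^{\im\theta})|^2$ for a constant $K$, and averaging over a period gives $K\sum_ja_j^2=1$. Put $d_j=\pm K^{1/2}a_j$; one choice of the common sign makes $d_0>0$. Then $\sum_jd_j^2=1$, and
\[
\sum_{m\ge0}C_mx^m=\sum_{j=0}^rd_je^{jx}=\pm K^{1/2}A(e^x)=O(x^{k+1})\qquad(x\to0),
\]
so $d$ is feasible. Comparing \eqref{spec} with $f(\theta)=|\sum_jd_je^{\im j\theta}|^2$ gives $D_c=-p(c)/2$ for every $c$. Both theorems follow. \hfill$\square$

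\begin{center}\emph{Proof of Theorem \ref{asy}}\end{center}

Let $\mu_i=\sum_jd_jg(x_{i+j})$. Taylor's formula and the uniform continuity of $g^{(k+1)}$ give
\[
\mu_i=n^{-k-1}\{C_{k+1}g^{(k+1)}(x_i)+o(1)\}
\]
uniformly in $i$. The bias equals $(n-r)^{-1}\sum_i\mu_i^2$, so the first formula follows from the convergence of Riemann sums.

For the variance, write $(n-r)\hat\sigma_k^2(r)=\sum_i\mu_i^2+Q+Z$, where
\[
Q=\sum_{i=1}^n\varepsilon_i^2+2\sum_{c=1}^rD_c\sum_{i=1}^{n-c}\varepsilon_i\varepsilon_{i+c}.
\]
The remainder $Z$ consists of a linear form in the errors with coefficients $O(n^{-1})$, and a bounded number of boundary products $\varepsilon_i\varepsilon_j$ with bounded coefficients. Thus ${\rm var}(Z)=O(1)$. Distinct terms of $Q$ are uncorrelated, so
\[
{\rm var}(Q)=n\{{\rm var}(\varepsilon^2)+4\sigma^4\delta_k(r)\}+O(1),
\]
and ${\rm cov}(Q,Z)=O(n^{1/2})$ by the Cauchy--Schwarz inequality. Dividing ${\rm var}(Q+Z)$ by $(n-r)^2$ and applying Theorem \ref{main} gives the second formula. \hfill$\square$

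\end{document}
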